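# Staircases of phase transitions in semisupervised clustering with many disassortative groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the accepted phase diagram of semisupervised clustering, accuracy jumps at most once as the fraction $\alpha$ of known labels grows. We ask how many times it can jump. We prove that there is no bound, even in the planted partition model with $k$ equal groups, when the model is strongly disassortative and $k$ is large. For any sufficiently large fixed ratio $c_{\rm out}/c_{\rm in}$ and a suitable average degree, the Bayes-optimal overlap and the overlap of belief propagation each have $\Omega(\sqrt{\log k})$ discontinuities, at values of $\alpha$ close to 1. For belief propagation, another choice of degree puts $\Omega(\sqrt{\log k/\log\log k})$ discontinuities near any prescribed $\alpha\in(0,1)$. For nearly proper colorings we compute both overlaps in a scaling window where $k\to\infty$ and $\alpha\to1$. They are staircases built from Poisson probabilities. Arbitrarily many phases in which belief propagation is suboptimal can alternate with phases in which it is asymptotically optimal.

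## I. Introduction

The stochastic block model is the standard setting for studying the limits of community detection. With enough groups it has a hard phase, in which the labels can be inferred in principle but belief propagation (BP) fails to find them [1]. Zhang, Moore and Zdeborová [2] used the cavity method to follow this phase when a fraction $\alpha$ of the labels is revealed. They found one line along which the accuracy of BP jumps, one first-order line for the optimal accuracy, and one lower spinodal, all ending at a common critical point. Diagrams of this kind also describe pinned glasses [3], BP-guided decimation [4], and the sampling of Potts antiferromagnets by unmasking [5].

Parts of this picture are rigorous. A few labels allow local recovery below the Kesten–Stigum threshold when there are many groups [6]. For two groups with side information, the BP fixed point is unique [7]. For more groups it is unique at sufficiently weak or strong signal, while uniqueness fails between the reconstruction and Kesten–Stigum thresholds if the side information is weak [8]. The mutual information of the unsupervised disassortative model has a variational formula [9]. None of these results counts the transitions.

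Ricci-Tersenghi, Semerjian and Zdeborová [10] classified the phase diagrams of inference problems. They noted that several hard phases separated by easy ones are conceivable, but met no such case in the models they analyzed. Repeated jumps do occur in codes with suitably chosen degree distributions [11], and in sparse estimation when the prior has several amplitudes [12]. In these examples the multiple scales are built into the model. In the planted partition model, all nodes and all groups are statistically alike.

Here we show that this model nevertheless has an unbounded number of transitions, in the disassortative case with many groups. Each edge from a node to a known member of its own group lowers the likelihood of its true label by a factor $c_{\rm out}/c_{\rm in}$. The number of such edges is an integer, so the nodes fall into classes that become decodable one after another. Decoded nodes help their neighbors, so each class can be decoded in an avalanche of its own. We prove that the resulting jumps are true discontinuities at finite $k$. Throughout, "hard" means only that BP is suboptimal.

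Our proofs draw on two lines of work:

* *Decoding among many alternatives.* We compare the likelihood of the true label with $k$, as in channel coding [13] and in the reconstruction of colorings [14]. We order distributions of messages by degradation, as in [8].
* *Pinning and area theorems.* Montanari [15] showed, for sparse observation systems, that the law of the posterior marginals is a mixture of fixed points of density evolution. We remove the mixture by a concentration argument in the spirit of [16]. We then locate the first-order lines with a Hamilton–Jacobi equation, an approach developed in [17].

Section II sets up the model and analyzes one step of BP. Section III derives the phase diagram for nearly proper colorings, and Section IV counts jumps at a fixed ratio $c_{\rm out}/c_{\rm in}$. Section V discusses what remains open. The cavity argument is in the Appendix.

## II. The Block Model, Density Evolution, and Branches of Fixed Points

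Each of $n$ nodes has an independent uniform label $\sigma_v\in\{1,\dots,k\}$. Two nodes are joined with probability $c_{\rm in}/n$ if their labels agree and $c_{\rm out}/n$ otherwise, where $0<c_{\rm in}<c_{\rm out}$ are known. Each label is revealed independently with probability $\alpha\in(0,1)$. Write

$$\epsilon=\frac{c_{\rm out}}{c_{\rm in}},\quad \delta=\frac1\epsilon,\quad \theta=1-\delta,\quad \ell=\log\epsilon,\quad b=\frac{c_{\rm out}}k,\quad y=(1-\alpha)b,\quad \Lambda=\log k .$$

The average degree is $c=(k-\theta)b$. We always take $n\to\infty$ first. The letter $C$ denotes absolute constants.

The *overlap* is the expected fraction of hidden nodes labeled correctly. Let $Q_{\rm opt}(\alpha)$ be any pointwise limit of the Bayes-optimal overlap along a subsequence of $n$. Our results hold for every such limit.

In BP, revealed nodes send point masses. Hidden nodes start from uniform messages and update them by

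$$\psi^{v\to v'}_j\propto\prod_{v''\in\partial v\setminus v'}\bigl(1-\theta\psi_j^{v''\to v}\bigr).$$

Let $Q_{\rm BP}(\alpha)$ be the overlap of BP as $n\to\infty$ and then the number of iterations tends to infinity. Both overlaps are nondecreasing in $\alpha$. A *jump* is a point where the two one-sided limits differ.

### Density evolution

A law $\mu$ on probability vectors is *symmetric* if it is invariant under permutations of the labels. Put $\nu=\alpha\nu_*+(1-\alpha)\mu$, where $\nu_*$ is uniform on the $k$ point masses. Under $P_j$, a root with label $j$ receives a Poisson process of messages $\psi^i$ with intensity $kb(1-\theta\psi_j)\,\nu(d\psi)$. Let $P_0$ be the law of the process with intensity $kb\,\nu$. The likelihood ratios and the root's posterior are

$$L_j=\frac{dP_j}{dP_0}=e^{b\theta}\prod_i(1-\theta\psi^i_j),\qquad \rho_j=\frac{L_j}{L_1+\dots+L_k}.$$

Let $T\mu=T_\alpha\mu$ be the law of $\rho$ when the root label is uniform. All factors lie in $[\delta,1]$, so $T_\alpha\mu$ is weakly continuous in $(\alpha,\mu)$. Write $Q(\mu)=\mathbb E\max_j\psi_j$, and let $H(\mu)$ be the mean entropy of $\psi\sim\mu$.

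A *branch* is a family $(\mu_\alpha)_{0<\alpha<1}$ of symmetric fixed points $\mu_\alpha=T_\alpha\mu_\alpha$ that is nondecreasing in the convex order. Its one-sided limits are again fixed points.

**Lemma 1.** *$Q_{\rm BP}(\alpha)=Q(\mu_\alpha)$ for a branch. Every subsequence of $n$ has a further subsequence along which the law of the posterior marginal of a hidden node converges to a branch, outside a countable set of $\alpha$. In particular, $Q_{\rm opt}$ has the same jumps as the overlap of that branch.*

The first claim is standard. After $t$ iterations, BP computes the posterior on a Galton–Watson tree given the labels revealed up to depth $t$. These posteriors form a martingale, whose limiting law is a fixed point and is monotone in $\alpha$. The second claim is proved in the Appendix.

**Lemma 2.** *If $\mu\ne\mu'$ are symmetric fixed points of $T_\alpha$ and $\mu\le\mu'$ in the convex order, then $Q(\mu)<Q(\mu')$.*

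*Proof.* By Strassen's theorem there is a coupling with $\mathbb E[\psi'\mid\psi]=\psi$, and we may symmetrize it. Give each hidden child of the root such a pair. Under $P_0$, the vector $L$ is the conditional mean of $L'$ given the unprimed data, and $Q(\mu)=k^{-1}E_0\max_jL_j$. So it suffices to make Jensen's inequality strict on an event of positive probability.

The vector $\psi'$ is not a function of $\psi$, and it is determined by the ratios of the numbers $1-\theta\psi'_j$. By symmetry, there are a number $t$ and a set $E$ of positive measure with the following property. Given $\psi\in E$, the ratio $(1-\theta\psi_1')/(1-\theta\psi'_2)$ falls strictly on each side of $t$ with positive probability.

Consider a root with exactly these children: three revealed ones of each label $j\ge3$, a hidden one with message in $E$, and a hidden one with message in the image of $E$ under exchanging labels 1 and 2. Each of $L_1'$ and $L_2'$ is then the unique largest coordinate with positive conditional probability. ∎

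### One step of BP

The useful order parameter comes from the function

$$f(x)=(1-\theta x)\log(1-\theta x)+\theta x=\sum_{i\ge2}\frac{(\theta x)^i}{i(i-1)},\qquad h(x)=\frac{f(x)}{xf(1)} .$$

Note that $f(1)=\theta-\delta\ell\in[\theta^2/2,\theta^2]$. The series and the bound $1-x^{i-1}\le\sqrt{(i-1)(1-x)}$ give

$$x/2\le h(x)\le x,\qquad 1-h(x)\le4\sqrt{1-x}.\tag{1}$$

For symmetric $\mu$, define

$$u=\mathbb E\sum_j\psi_jh(\psi_j),\qquad w=\mathbb E\sum_j\psi_j^2\sqrt{1-\psi_j},\qquad s=\alpha b+yu,\qquad z=\frac{\theta s-\Lambda}{\ell}.$$

Informally, $u$ is the fraction of hidden nodes that are decoded, and $s$ is the number of known or decoded neighbors in each other group. The quantity $w$ measures how many messages are undecided. The functional $u$ is monotone in the convex order, and $w\le2u\le 2Q$. Since $\rho$ is a posterior,

$$u(T\mu)=E_1h(\rho_1),\qquad w(T\mu)=E_1\bigl[\rho_1\sqrt{1-\rho_1}\bigr],\qquad H(T\mu)=-E_1\log\rho_1 .$$

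**Lemma 3.** *Let $Y=\log(L_1/k)$ and $Z=k^{-1}\sum_{j\ne1}L_j$, so that $\rho_1=1/(1+Ze^{-Y})$. Under $P_1$ we can write*

$$Y=\ell(z-N)+\xi,\qquad N=N_0+N_1,$$

*with the following properties.*

*(a) $N_0$ and $N_1$ are Poisson with means $\delta\alpha b$ and $\delta yu$, and $N_0$ is independent of $(N_1,\xi,Z)$.*

*(b) $\xi$ is a centered Poisson sum with terms bounded by $\ell$ and variance at most $Cyw$.*

*(c) $E_1Z\le e^{b/(k-1)}$, and $P_1(Z+e^Y\le t)\le t$ for all $t>0$.*

*Proof.* Mark each child whose message has $\psi_1=x$ with probability $\delta xh(x)/(1-\theta x)$. Let $N_0$ and $N_1$ count the marked revealed and marked hidden children. Their means are as stated.

Put $J(x)=-\log(1-\theta x)$. Each child contributes $\ell\mathbf 1\{\text{marked}\}-J(\psi_1)$ to $Y+\ell N$, and this is zero for a revealed child. Also $E_1Y=f(1)s-\Lambda$, so $E_1[Y+\ell N]=\ell z$ and $\xi$ is centered. The children counted by $N_0$ are exactly the revealed ones with label 1, and they do not affect $Z$. This proves (a).

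With $x=\psi_1$, the variance of $\xi$ is

$$ky\int\Bigl[(1-x)J^2+\delta x(1-h)J^2+\delta xh\,(\ell-J)^2\Bigr]d\mu .$$

Each of the three terms is at most $Cx^2\sqrt{1-x}$. For the first, use $J\le-\log(1-x)$. For the second, use $J\le\ell x$, $\delta\ell^2\le1$ and (1). For the third, use $\ell-J\le\log(1+(1-x)/\delta)$ and $\log^2(1+t)\le t$. This proves (b).

For $j\neq1$ we have $E_1L_j=\exp(\theta^2kb\int\psi_1\psi_j\,d\nu)$, and the integral is at most $1/(k(k-1))$ by symmetry. Finally, $Z+e^Y$ is the density of $k^{-1}\sum_jP_j$ with respect to $P_0$. It has the same law under every $P_j$, which gives the last bound. ∎

The lemma suggests that the root is decoded when the integer $N$ is less than $z$. The next two sections make this precise.

## III. Results on Nearly Proper Colorings and the Splitting of the Transitions

Fix $a>0$. For $\gamma\in\mathbb R$ and $\beta>0$, consider the parameters

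$$\epsilon=\frac{\log k}{a},\qquad \frac{c_{\rm out}}k=\log k+\gamma\ell,\qquad 1-\alpha=\frac{\beta\ell}{\log k}.\tag{2}$$

A node then has about $a$ neighbors in its own group and about $\log k$ in each other group. The coordinate $\gamma$ measures the degree and $\beta$ the number of hidden labels. For $N$ Poisson with mean $a$ and integers $r\ge0$, put

$$\pi_r=\mathbb P(N=r),\qquad p_r=\mathbb P(N\ge r),\qquad \Phi_r=\mathbb E[(N-\gamma)\mathbf 1\{N\ge r\}]+\tfrac12\beta p_r^2 .$$

**Theorem 1.** *Let $k\to\infty$ with the parameters (2).*

*(i) If $\gamma\ne j+\beta p_j$ for all $j\ge0$, then $Q_{\rm BP}\to1-p_r$, where $r$ is the least nonnegative integer with $\gamma<r+\beta p_r$.*

*(ii) If $\Phi_r$ has a unique maximizer $r$, then $Q_{\rm opt}\to1-p_r$.*

*(iii) Fix $\gamma$, and suppose one of these limits has a step at $\beta_0>0$. Then for all large $k$ the corresponding overlap has a jump at some $\beta=\beta_0+o(1)$, of size bounded below independently of $k$.*

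The phase diagram follows from the identity

$$\Phi_r-\Phi_{r+1}=\pi_r\bigl[r-\gamma+\tfrac12\beta(p_r+p_{r+1})\bigr].\tag{3}$$

For $\beta<1$, every class $r$ has its own easy/hard line $\gamma=r+\beta p_r$ and its own first-order line $\gamma=r+\beta(p_r+p_{r+1})/2$. The two meet at $(\gamma,\beta)=(r,0)$. Thus the limiting diagram contains infinitely many copies of the wedge found in [2]. As $\beta$ grows, the first-order lines merge at triple points.

**Corollary.** *Let $a=\gamma=M$ be a positive integer. For $0\le r<M$, put*

$$\beta_r=\frac{M-r}{p_r},\qquad \beta_r^*=\frac{2(M-r)}{p_r+p_{r+1}} .$$

*Then $\beta_0^*>\beta_0>\beta_1^*>\beta_1>\dots>\beta_{M-1}>0$. On each of the $M$ intervals $(\beta_r,\beta_r^*)$, we have $Q_{\rm opt}-Q_{\rm BP}\to\pi_r$. Outside their closures, the difference tends to zero.*

*Proof.* Clearly $\beta_r<\beta_r^*$. The inequality $\beta^*_{r+1}<\beta_r$ is equivalent to $(M-r)(\pi_r+\pi_{r+1}/2)<p_r$. Since $M$ is both a mode and a median of $N$, we have $p_r\ge(M-r)\pi_r+1/2$ and $(M-r)\pi_{r+1}<1$. This proves the ordering. Now apply Theorem 1 and (3). ∎

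For example, take $M=2$ and reveal more and more labels. Both limiting overlaps climb from $0$ to $0.135$ to $0.406$. The optimal one steps at $\beta\approx2.145$ and $1.371$, and that of BP at $\beta=2$ and $1.157$.

### The limiting recursion

Write $m=1-u$ and $\Psi(z)=\mathbb E(N-z)_+$.

**Lemma 4.** *Let $k\to\infty$ with $(\gamma_k,\beta_k)\to(\gamma,\beta)$, where $\beta\ge0$. Let $\mu_k$ be symmetric with $m(\mu_k)\to m$, and put $z=\gamma-\beta m$. Then $H(T\mu_k)/\ell\to\Psi(z)$, and every limit point of $m(T\mu_k)$ lies between $\mathbb P(N>z)$ and $\mathbb P(N\ge z)$. If the $\mu_k$ are fixed points and $m=p_r$, then $Q(\mu_k)\to1-p_r$.*

*Proof.* In Lemma 3 we have $\delta s\to a$, $(\theta s-\Lambda)/\ell\to z$ and $\operatorname{Var}\xi=O(\ell)$. Hence $Y/\ell+N\to z$ in $L^2$. Since $E_1Z$ is bounded, $\rho_1\to1$ in probability on $\{N<z\}$. Next,

$$-\bigl(\log(Z+e^Y)\bigr)_-\ \le\ -\log\rho_1-(-Y)_+\ \le\ \log(1+Z),$$

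and both outer terms are bounded in $L^1$ by Lemma 3(c). This gives the entropy limit, and shows that $\rho_1\to0$ in probability on $\{N>z\}$. The bounds on $m(T\mu_k)$ follow from (1).

In the last case, $\{N\ge r\}$ must be one of the events $\{N>z\}$ and $\{N\ge z\}$. Since $E_1h(\rho_1)\to1-p_r$, it follows from (1) that $\rho_1-\mathbf 1\{N<r\}\to0$ in probability. Finally, $E_1\rho_1\le Q\le\eta+P_1(\rho_1>\eta)$ for every $\eta>0$. ∎

In particular, any limit $m$ of fixed points satisfies

$$\mathbb P(N>\gamma-\beta m)\le m\le\mathbb P(N\ge\gamma-\beta m).\tag{4}$$

This is the equation of the zero-temperature mean-field random-field Ising model [18], with Poisson random fields. It has finitely many solutions: either $\gamma-\beta m$ is an integer, or $m=p_r$ with $r\le\max(\lceil\gamma\rceil,0)$.

### Proof of Theorem 1(i)

Choose $\eta>0$ with $\gamma-\beta(p_r-\eta)<r$. By Lemma 4, for large $k$ the inequality $m(\mu)\ge p_r-\eta$ implies $m(T\mu)\ge p_r-\eta$. It holds for the uniform initialization, and therefore for the BP fixed point. Since $\eta$ can be arbitrarily small, any limit $m$ is at least $p_r$.

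Suppose $p_{j+1}<m\le p_j$ with $j<r$. Then $\gamma-\beta m\ge\gamma-\beta p_j>j$, so (4) gives $m\le p_{j+1}$, a contradiction. Hence $m=p_r$, and Lemma 4 gives the overlap. ∎

### Proof of Theorem 1(ii)

Let $\mathcal H_n$ be the conditional entropy of all labels given the data, divided by $n$. Let $m_n$ and $H_n$ be the values of $m$ and $H$ for the posterior marginal of a hidden node. Then $m_n$ is nondecreasing in $\beta$. It is nonincreasing in $\gamma$, because deleting edges at random lowers $b$ and preserves $\epsilon$.

The entropy is affine in the revelation probability of each node, which gives $\partial_\alpha\mathcal H_n=-H_n$.

To differentiate in $b$, consider one pair $v,v'$. Let $p$ be its edge probability given the labels, and $\bar p$ the conditional mean of $p$ given all the other data. The information supplied by this pair is $\mathbb E[H_2(\bar p)-H_2(p)]$, where $H_2$ is the binary entropy. Differentiating and summing over pairs gives

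$$\partial_b\mathcal H_n=-\frac k2\,\mathbb E\bigl[f(\mathbf 1\{\sigma_v=\sigma_{v'}\})-f(P_{vv'})\bigr]+o_n(1),$$

where $P_{vv'}$ is the probability that $\sigma_v=\sigma_{v'}$ given the other data.

If both nodes are revealed, the bracket vanishes. If both are hidden, its mean lies in $[0,f(1)/k]$. If only $v'$ is revealed, then $P_{vv'}$ is the marginal of $v$ evaluated at $\sigma_{v'}$, up to $O(1/n)$, unless $vv'$ is an edge. The revealed labels are asymptotically equidistributed, so averaging over $v'$ gives the mean $f(1)m_n/k+o_n(1)$. Thus $S_n=\Lambda\mathcal H_n/\ell^2$ satisfies

$$\partial_\beta S_n=H_n/\ell,\qquad \partial_\gamma S_n=-\beta m_n+o(1),\qquad S_n(\gamma,0)=0,$$

where the error vanishes locally in $L^1$ as $n\to\infty$ and then $k\to\infty$. By Lemmas 1 and 4 and bounded convergence, $H_n/\ell-\Psi(\gamma-\beta m_n)$ vanishes in the same sense.

Now let $k\to\infty$ with any sufficiently large $n=n_k$. By monotonicity, along a subsequence $m_n$ converges almost everywhere to some $m$. Then $S_n$ converges locally in $L^1$ to a locally Lipschitz function $S$ with $\partial_\gamma S=-\beta m$. This function is convex in $\gamma$ and satisfies

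$$\partial_\beta S=\Psi(\gamma+\partial_\gamma S)\ \text{ a.e.},\qquad S(\gamma,0)=0.\tag{5}$$

The function $S^*=\beta\max_r\Phi_r$ has the same properties. Indeed, where $r$ is the unique maximizer, (3) shows that $\gamma-\beta p_r<r$, and that $\gamma-\beta p_r>r-1$ if $r\ge1$. There $\partial_\gamma S^*=-\beta p_r$ and

$$\partial_\beta S^*=\mathbb E[(N-\gamma+\beta p_r)\mathbf 1\{N\ge r\}]=\Psi(\gamma-\beta p_r).$$

We show that $S=S^*$ by a version of the classical uniqueness argument [19]. The difference $D=|S-S^*|$ satisfies $\partial_\beta D=B\,\partial_\gamma D$ almost everywhere, where

$$B=\int_0^1\Psi'\bigl(\gamma+t\,\partial_\gamma S+(1-t)\,\partial_\gamma S^*\bigr)\,dt$$

and $\Psi'$ is the right derivative. By convexity, $B$ is nondecreasing in $\gamma$, with values in $[-1,0]$. Integration by parts gives, for almost every $\beta<2K$,

$$\frac d{d\beta}\int_{\beta-K}^{K}D\,d\gamma=BD\big|_{\gamma=K}-(1+B)D\big|_{\gamma=\beta-K}-\int D\,dB\le0 .$$

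Since $K$ is arbitrary, $D=0$. Hence $m=p_r$ almost everywhere near a point with unique maximizer $r$. Monotonicity upgrades this to convergence at every nearby point. The choice of large $n_k$ was arbitrary, so $m\to p_r$ along any branch supplied by Lemma 1. Lemma 4 and the monotonicity of $Q_{\rm opt}$ finish the proof. ∎

### Proof of Theorem 1(iii)

Let $m_k(\beta)$ be the value of $m$ along the relevant branch. By the preceding proofs, there are $\eta_k\to0$ and $r<r'$ with $m_k(\beta_0+\eta_k)\to p_r$ and $m_k(\beta_0-\eta_k)\to p_{r'}$. In between, $m_k$ and its one-sided limits are uniformly within $o(1)$ of the finite solution set of (4) at $(\gamma,\beta_0)$.

Let $3\kappa$ be the distance from $p_r$ to the other solutions. The monotone function $m_k$ must jump between a value $p_r+o(1)$ and a value below $p_r-2\kappa$. The first fixed point has overlap $1-p_r+o(1)$, by Lemma 4. The second has $Q\ge1-m\ge1-p_r+2\kappa$. ∎

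## IV. Results at a Fixed Ratio of Edge Probabilities

The staircase does not require $\epsilon$ to grow with $k$. For BP, it does not require $\alpha$ to be near 1 either.

**Theorem 2.** *There are absolute constants $\epsilon_0$ and $\kappa>0$ such that the following holds for each fixed $\epsilon\ge\epsilon_0$.*

*(a) Let $c_{\rm out}=k\log k/f(1)$, where $f(1)=1-(1+\log\epsilon)/\epsilon$. For all large $k$, each of $Q_{\rm opt}$ and $Q_{\rm BP}$ has at least $\kappa\sqrt{(\log k)/\epsilon}$ jumps, at points where $1-\alpha$ is of order $(\log k)^{-1/2}$.*

*(b) Fix $\alpha_0\in(0,1)$. For all large $k$ there is a value of $c_{\rm out}$ for which $Q_{\rm BP}$ has at least $\kappa'\sqrt{\log k/\log\log k}$ jumps in an interval $[\alpha_0-o(1),\alpha_0]$. Here $\kappa'>0$ depends only on $\epsilon$ and $\alpha_0$.*

Each jump of $Q_{\rm opt}$ is a thermodynamic first-order transition. Indeed, $\partial_\alpha\mathcal H_n=-H_n$ and entropy is strictly concave, so the limiting conditional entropy has a kink there.

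In this section $\ell$ is a sufficiently large constant, $b=O(\Lambda)$, and asymptotic notation refers to $k\to\infty$. Put

$$s_*=\Lambda/f(1),\qquad \lambda_*=\delta s_*,\qquad W=[s_*-\Lambda^{0.55},\,s_*].$$

For $s\in W$, let $N$ be Poisson with mean $\lambda=\delta s$, let $z=(\theta s-\Lambda)/\ell$, and define

$$\Gamma(s)=\mathbb P(N<z),\qquad \pi(s)=\mathbb P(N=\lfloor z\rfloor).$$

We have $\lambda-z=f(1)(s_*-s)/\ell\in[0,\Lambda^{0.55}]$. Stirling's formula gives, uniformly on $W$,

$$\pi(s)=(1+o(1))\frac{e^{-A(s)^2/2}}{\sqrt{2\pi\lambda_*}},\qquad A(s)=\frac{f(1)(s_*-s)}{\ell\sqrt{\lambda_*}}.\tag{6}$$

The function $\Gamma$ is a rising sawtooth. It jumps up by $\pi(s)$ whenever $z$ crosses an integer, which happens at spacing $\ell/\theta$ in $s$. In between it has slope $-\delta\pi(s)$, so for large $\ell$ it loses less than a tenth of the preceding jump. Hence, for $s<s'$ in $W$,

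$$-\pi(s')\le\Gamma(s')-\Gamma(s)\le(1+o(1))\,\pi(s')\Bigl(1+\frac{s'-s}\ell\Bigr).\tag{7}$$

The teeth have height $O(\Lambda^{-1/2})$, so we need a much finer estimate than Lemma 4.

**Lemma 5.** *There is an absolute constant $C_0$ such that the following holds for large $k$. Let $\mu$ be symmetric, with $\alpha b\in W$, $s=s(\mu)\in W$ and $y\pi(s)\le\ell$. Suppose that $\mu$ is a fixed point, or that $yw(\mu)\le C_0\ell$. Then $yw(T\mu)\le C_0\ell$, and*

$$y\,|u(T\mu)-\Gamma(s)|\le C\min\bigl(\ell,\ \sqrt\ell/d\bigr),$$

*where $d$ is the distance from $z$ to the nearest integer.*

*Proof.* Work under $P_1$, with the notation of Lemma 3. Put $\Delta=\Lambda^{0.4}$, $X=\xi-\log Z$ and $V=1+\sqrt{yw(\mu)}$. The log-odds of $\rho_1$ equal $\ell(z-N)+X$.

*Size of $X$.* We have $yw\le2yu=2(s-\alpha b)\le2\Lambda^{0.55}$. By Bernstein's inequality, the event

$$\mathcal E_0=\{|\xi|\le\Delta,\ |N_1-E_1N_1|\le\Delta\}$$

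fails with probability $o(\Lambda^{-2})$. The event $\{N_0\ge E_1N_0+3\Delta\}$ has probability at least $1/3$ and is independent of $(\mathcal E_0,Z)$. When both events occur, $N\ge z+2\Delta$, and so $Y\le-\Delta$. Lemma 3(c) therefore gives

$$P_1(\mathcal E_0,\ Z\le e^{-t})\le6e^{-t}\qquad(0\le t\le\Delta).$$

Markov's inequality gives $P_1(Z\ge e^t)\le2e^{-t}$. So the event $\mathcal E=\mathcal E_0\cap\{|\log Z|\le\Delta\}$ fails with probability $o(\Lambda^{-2})$, and $E_1[|X|;\mathcal E]\le CV$.

*Local law of $N$.* On $\mathcal E$, if $|r-z|\le4\Delta$, then $r-N_1$ is within $5\Delta$ of $z-E_1N_1$. The latter is within $\Lambda^{0.55}$ of $E_1N_0$. In this range, consecutive probabilities of $N_0$ have ratio $1+O(\Lambda^{-0.45})$, so they all agree up to a factor $1+o(1)$. Moreover $\pi(s)$ is at least $P_1(\mathcal E)$ times the smallest of them. Thus, on $\mathcal E$,

$$P_1(N=r\mid N_1,\xi,Z)\le2\pi(s)\qquad\text{for }|r-z|\le4\Delta .$$

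*The errors.* By (1), both $|h(\rho_1)-\mathbf 1\{N<z\}|$ and $\rho_1\sqrt{1-\rho_1}$ are at most $\chi_N$, where

$$\chi_r=\mathbf 1\{\ell|z-r|\le2|X|\}+4e^{-\ell|z-r|/4}.$$

The sum of $\chi_r$ over all integers is at most $C(1+|X|/\ell)$, and also at most $C(1+|X|)/(\ell d)$. On $\mathcal E$ we have $\chi_r\le4e^{-\Delta}$ when $|r-z|>4\Delta$. Consequently both $|u(T\mu)-\Gamma(s)|$ and $w(T\mu)$ are at most

$$C\pi(s)\min\Bigl(1+\frac V\ell,\ \frac V{\ell d}\Bigr)+o(\Lambda^{-2}).\tag{8}$$

Multiplying by $y$ gives $yw(T\mu)\le C'(\ell+\sqrt{yw(\mu)})$ for an absolute $C'\ge1$. Take $C_0=4C'^2$. The bound $yw\le C_0\ell$ is then preserved by $T$, and it holds at a fixed point. In either case $V\le C\sqrt\ell$, and (8) proves the lemma. ∎

The next lemma shows that a branch must jump at every tooth, but cannot pass many teeth in one jump.

**Lemma 6.** *Let $I\subset W$ be a closed interval. Suppose that for all $\alpha\in[\alpha_1,\alpha_2]$ we have $\alpha b\in W$ and $\ell/10\le y\pi(s)\le\ell/2$ on $I$. If a branch has $s(\mu_\alpha)\in I$ for all these $\alpha$, then its overlap has at least $b(\alpha_2-\alpha_1)/(C\ell)-C$ jumps in $(\alpha_1,\alpha_2)$.*

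*Proof.* For $\alpha<\alpha'$, with primes marking values at $\alpha'$,

$$s'-s=b(\alpha'-\alpha)(1-u)+y'(u'-u),\tag{9}$$

and both terms are nonnegative. Since $\Gamma\le1/2+o(1)$ on $W$ and $y\to\infty$, Lemma 5 gives $u\le2/3$. So $z$ increases by at least $b(\alpha_2-\alpha_1)/(C\ell)$ over the interval.

If $s<s'$ belong to two fixed points at the same $\alpha$, then Lemma 5 and (7) give

$$s'-s=y(u'-u)\le\tfrac23(\ell+s'-s)+C\ell .$$

Thus each jump changes $z$ by at most $C$.

Suppose now that the branch takes the values $z=r-0.01$ and $z'=r+0.01$ for an integer $r$. Then $s'-s=0.02\,\ell/\theta\le\ell/40$. The sawtooth rises by at least $0.8\,\pi(s')$ between these points. By (9) and Lemma 5,

$$s'-s\ge y'(u'-u)\ge0.08\,\ell-C\sqrt\ell>\ell/40$$

for large $\ell$, a contradiction.

So whenever $z$ traverses an interval $[r-0.01,r+0.01]$, it skips part of that interval in a jump. Each jump accounts for at most $C$ integers. By Lemma 2, every jump of $z$ is a jump of the overlap. ∎

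### Proof of Theorem 2(a)

Here $b=s_*$. Let $\alpha$ range over the interval where $\ell\sqrt{\lambda_*}/2\le y\le\ell\sqrt{\lambda_*}$, and take $I=[s_*-\ell\sqrt{\lambda_*},\,s_*]$. Every fixed point has $s\in[\alpha b,b]\subset I$.

On $I$ we have $0\le A\le1$, so (6) gives $0.12\,\ell\le y\pi(s)\le0.4\,\ell$ for large $k$. By Lemma 6, every branch has at least $\sqrt{\lambda_*}/C-C$ jumps. Since $\lambda_*\ge\Lambda/\epsilon$, Lemma 1 completes the proof. ∎

### Proof of Theorem 2(b)

Put $y_0=(1-\alpha_0)s_*/\alpha_0$. Choose $s_1<s_2<s_*$ so that $y_0e^{-A^2/2}/\sqrt{2\pi\lambda_*}$ equals $\ell/5$ at $s_1$ and $2\ell/5$ at $s_2$. At both points $A^2=\log\Lambda+O(1)$, and the two values of $A^2$ differ by $2\log2$. Hence

$$s_*-s_1=O\bigl(\sqrt{\Lambda\log\Lambda}\bigr),\qquad s_2-s_1\asymp\sqrt{\Lambda/\log\Lambda}.$$

The Poisson lower tail bound gives $\Gamma(s_2)\le e^{-A(s_2)^2/2}=O(\Lambda^{-1/2})$.

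Define $g_\alpha(s)=s-\alpha b-(1-\alpha)b\,\Gamma(s)$. Choose $b$ so that $g_{\alpha_0}(s_2)=C_1\ell$, for a large absolute constant $C_1$. Then $\alpha_0b=s_2-O(\sqrt\Lambda)$. Define $\alpha_1$ by $b(\alpha_0-\alpha_1)=(s_2-s_1)/4$.

For $\alpha\in[\alpha_1,\alpha_0]$ we have $\alpha b\in W$, $y\sim y_0$ and $g_\alpha(s_2)\ge C_1\ell$. Also $y\pi(s)\le\ell/2$ for $s\in W$ with $s\le s_2$, and $y\pi(s)\ge\ell/10$ on $I=[s_1,s_2]$.

We claim that every BP iterate satisfies $s\le s_2$ and $yw\le C_0\ell$. This holds for uniform messages. If it holds for $\mu$, then Lemma 5 preserves the second bound. Together with (7), it also gives

$$s(T\mu)\le\alpha b+y\Gamma(s_2)+C\ell=s_2-g_\alpha(s_2)+C\ell\le s_2 .$$

So the BP fixed point has $s\le s_2$, and $|g_\alpha(s)|\le C\ell$ by Lemma 5. By (7),

$$g_\alpha(s_2)-g_\alpha(s)\ge(s_2-s)/3-\ell .$$

Since $g_\alpha(s_2)\le C_1\ell+b(\alpha_0-\alpha)$, we obtain $s_2-s\le\frac34(s_2-s_1)+C\ell$. For large $k$, the BP branch therefore stays in $I$ throughout $[\alpha_1,\alpha_0]$. Lemma 6 gives at least $(s_2-s_1)/(C\ell)-C$ jumps. ∎

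## V. Conclusion and discussion

With many strongly disassortative groups, the single line of discontinuities in semisupervised clustering splits into many. Nodes are decoded in the order of their number of edges within their own group, and each value of that integer can produce its own transition. For nearly proper colorings, BP can fall behind the optimal estimator and catch up with it, to within $o(1)$ as $k\to\infty$, arbitrarily many times as labels are revealed.

These results do not conflict with the experiments of [2]. Those concern planted 5-coloring, where there are no edges within groups, and assortative networks with at most ten groups. Our proofs need very large $k$, and we do not know the smallest $k$ at which a second jump appears. We also give no lower bound on the sizes of the jumps in Theorem 2.

We have not resolved the endpoints of the individual lines, which lie at $\beta=0$ on the scale of Section III. It remains open whether similar cascades occur in assortative networks, or for tree reconstruction at $\alpha=0$. Our estimates use both a large ratio $c_{\rm out}/c_{\rm in}$ and the independent randomness supplied by revealed neighbors.

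## Appendix: Proof of Lemma 1 for the posterior

Fix $k$, $b$ and $\epsilon$. Let $\mu_{n,\alpha}$ be the law of the posterior marginal of a hidden node. It is symmetric and nondecreasing in $\alpha$ in the convex order. Convex polynomials span all polynomials on the simplex. So by Helly's theorem, along a subsequence $\mu_{n,\alpha}\to\mu_\alpha$ for every $\alpha$, and the limit is continuous outside a countable set.

It suffices to prove $\mu_\alpha=T_\alpha\mu_\alpha$ at a continuity point $\alpha$. The right-continuous version of the family is then a branch.

Delete node 1, and let $\mathcal F_\alpha$ be the remaining data. The edges at node 1 can be simulated from an independent label $\sigma_1$ and the labels of a random set containing each node with probability $c_{\rm out}/n$. Thus, for any $\eta>0$, the law of a hidden marginal given $\mathcal F_\alpha$ lies between $\mu_{n,\alpha-\eta}$ and $\mu_{n,\alpha}$, up to $o(1)$. It therefore also converges to $\mu_\alpha$.

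Write $\psi^v=\mathbb P(\sigma_v=\cdot\mid\mathcal F_\alpha)$, and let $v_1,v_2,\dots$ be independent uniform nodes other than 1. Any extra data generated from the pairs $(v_i,\sigma_{v_i})$, $i\le\eta n$, can be simulated from the labels revealed between $\alpha$ and $\alpha+2\eta$, with probability $1-o(1)$. The marginals form a martingale as data are added, and $\mu_\alpha$ is continuous at $\alpha$. So the updated marginals $\tilde\psi^v$ satisfy

$$\frac1n\sum_v\mathbb E\|\tilde\psi^v-\psi^v\|^2\le\omega(\eta)+o(1),\qquad \omega(\eta)\to0\ \text{ as }\eta\to0.\tag{10}$$

*Factorization.* Fix $d$ and reveal $\sigma_{v_1},\dots,\sigma_{v_d}$ one at a time. By the chain rule and (10), their joint posterior is within $o(1)$ of $\psi^{v_1}\otimes\dots\otimes\psi^{v_d}$ in expected total variation.

*Concentration.* Let $\hat\nu_n$ be the empirical law of the $\psi^v$. Its mean converges to $\nu=\alpha\nu_*+(1-\alpha)\mu_\alpha$. Fix $x\in(0,1)^k$. For $i\le\eta n$, draw a bit $B_i$ with mean $x_{\sigma_{v_i}}$, and put

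$$U=-\frac1{\eta n}\log\mathbb P\bigl((B_i)_i\mid\mathcal F_\alpha,(v_i)_i\bigr).$$

By the chain rule, $U$ is an average of bounded terms. Given the past, the mean of each term is the average over nodes of $H_2(x\cdot\tilde\psi^v)$, evaluated at the current marginals. By (10), $U$ is within $O(\sqrt{\omega(\eta)})+o(1)$ of $\int H_2(x\cdot\psi)\,d\hat\nu_n$ in $L^1$.

On the other hand, $\eta nU$ is the difference of the logarithms of two partition functions, with and without the bits. Here an edge has weight $1-\theta\mathbf 1\{\text{labels agree}\}$, and a non-edge has its probability as weight. Generate the model from independent variables attached to pairs, bits and nodes.

* Resampling a pair variable changes either logarithm by $O(1)$, and only with probability $O(1/n)$.
* Resampling a bit and its position changes it by $O(1)$.
* Resampling a node's label and revelation status changes it by at most a constant times one plus the number of old and new edges and bits at that node.

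The Efron–Stein inequality gives variance $O(n)$, so $U$ concentrates. Letting $\eta\to0$, we see that $\int H_2(x\cdot\psi)\,d\hat\nu_n$ concentrates as well.

These integrals determine a law on the simplex. Differentiating in $x$ at constant vectors yields all its moments, because $H_2$ is not a polynomial. Hence $\hat\nu_n\to\nu$ in probability.

*Restoring node 1.* Given $\mathcal F_\alpha$, the probability that $\sigma_1=j$ and that its neighbors are exactly $v_1,\dots,v_d$ is

$$\frac1k\Bigl(\frac{kb}n\Bigr)^d\Bigl\langle\,\prod_{i\le d}\bigl(1-\theta\mathbf 1\{\tau_{v_i}=j\}\bigr)\prod_{v\notin\{1,v_1,\dots,v_d\}}\Bigl(1-\frac{c_{j\tau_v}}n\Bigr)\Bigr\rangle .$$

Here $\tau$ is a posterior sample, and $c_{jj'}$ is $c_{\rm in}$ or $c_{\rm out}$ according to whether $j=j'$. Since $\tau$ has the same unconditional law as $\sigma$, the last product is $e^{-c}+o(1)$ with high probability. By factorization, for all but a vanishing fraction of tuples the displayed probability is

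$$(1+o(1))\,\frac1k\Bigl(\frac{kb}n\Bigr)^de^{-c}\prod_{i\le d}\bigl(1-\theta\psi_j^{v_i}\bigr).$$

The degree of node 1 is tight. By concentration, its incoming messages therefore converge to the Poisson process that defines $T_\alpha\mu_\alpha$, and its posterior is $\rho+o(1)$. Thus $\mu_\alpha=T_\alpha\mu_\alpha$. ∎
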